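# When Does Competition Discipline Recommendation Algorithms? A Threshold for Collusion on Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Ma, Ning, and Sun show that two platforms competing for a multi-homing user have a unique stationary equilibrium that works for all priors, and that it maximizes the user's utility. We study how far this conclusion extends. We keep their continuous-time bandit model and demand rule, with $n$ firms that differ only in their priors. We construct an equilibrium in which firms condition on one payoff-irrelevant public event and never monitor or punish each other. It exists when an explicit inequality holds and the firms' discount rate $r_f$ is small. With probability $1-O(r_f)$, its entire path is that of a monopoly owning all the platforms, and the user can be worse off than with no personalization. When the inequality is strictly reversed, industry profit in every ex post equilibrium stays bounded away from that of a patient monopoly, even with arbitrary history-dependent algorithms. We also find the exact number of firms needed for uniqueness among cutoff algorithms that use public signals and work for all priors. This number can be arbitrarily large.

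**Keywords:** bandit, multi-homing, recommendation algorithm, competition, algorithmic collusion, experimentation, sunspot equilibrium.

## 1 Introduction

A content platform learns a user's tastes by recommending items that she may dislike. A platform that is more patient than its user wants more of these experiments than she does. Competition appears to protect her, since she can leave for a rival whenever the experiments become too costly.

Cao, Ma, Ning, and Sun (2022), henceforth CMNS, make this argument precise. In their duopoly, each firm stops recommending niche content at exactly the belief $\theta$ at which the user would stop. Competition therefore replaces the firms' discount rate with the user's. Forward-looking algorithms then benefit the user, and their value to the industry vanishes as she becomes myopic. CMNS prove that this equilibrium is unique among stationary algorithms that form an equilibrium for all priors.

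We ask whether stationarity can be relaxed. Consider the following small departure from it. Firms observe a public event, which we call the *bell*, that arrives at an exponential time and has no bearing on payoffs or tastes. Before the bell, every firm offers only niche content. Afterward, every firm uses the CMNS algorithm. No algorithm reacts to a rival's conduct.

Before the bell, the firms are in a race to learn the user's tastes, and one of them eventually keeps her for good. While no firm knows her well, any firm can halt the race by offering mass-market content. Without the bell, this deviation would capture the user forever. With the bell, rivals eventually offer mass-market content too, and a patient deviator obtains little more than an equal share. A trailing firm therefore lets the race continue if its chance of winning is worth more than that share.

This comparison gives a sharp threshold. Let $\alpha$ be the engagement rate of correctly matched niche content and $c$ that of mass-market content. Assume $\theta>1/2$, so that the user sometimes wants mass-market content. For two firms the condition is

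$$2\alpha(1-\theta)>c. \tag{1}$$

We obtain three results, stated here for two firms with a common $\alpha$ and the CMNS demand rule.

First, if (1) holds and firms are sufficiently patient, the bell algorithms form an equilibrium for all priors at a suitable bell rate. It is an *ex post* equilibrium: a firm would not deviate even if it saw its rival's belief. Its path coincides with the monopoly path with probability $1-O(r_f)$. Forward-looking algorithms can then hurt the user under competition, and their value to the industry need not vanish as she becomes myopic.

Second, if (1) is strictly reversed, no ex post equilibrium approaches the profit of a patient monopoly. Monitoring, punishments, and richer public signals therefore cannot move the threshold.

Third, if (1) fails, the CMNS equilibrium remains unique among cutoff algorithms that depend on public signals and form an ex post equilibrium from every starting point. This holds at every discount rate of the firms.

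We prove all three results for $n$ firms. Uniqueness extends exactly when $\alpha[2(1-\theta)]^{n-1}\le c$. If firms start with equal priors, however, the threshold for collusion is (1) for every $n$.

Section 2 reviews related work and Section 3 presents the model. Section 4 constructs the equilibrium, Section 5 gives the two converses, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

### Competing Bandits

The model, the demand rule, and the competitive algorithm are due to CMNS. Our results mark the limits of their Proposition 5 and Corollaries 5.3 and 5.4. Since their firms have no public signal, we do not contradict those statements.

Mansour, Slivkins, and Wu (2018) and Aridor et al. (2020) find that stark competition for short-lived users leads firms to greedy algorithms. Jagadeesan, Jordan, and Haghtalab (2023) study users who choose a platform once. With a single user, every pure equilibrium of their game is optimal for her, and misalignment requires several users. Zheng et al. (2026) obtain welfare losses from platforms that misdescribe their recommendations. Our example has one user, free switching, and no misrepresentation.

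### Collusion and Collective Experimentation

Calvano et al. (2020), Hansen, Misra, and Pai (2021), and Douglas, Provost, and Sundararajan (2024) study collusive outcomes generated by particular learning rules. Our firms optimize, set no prices, and collude on how much to experiment.

The use of extrinsic signals in equilibrium goes back to Aumann (1974) and Cass and Shell (1983). Hörner, Klein, and Rady (2022) show that conclusions about bandit games can depend on a Markov restriction, using strategies with rewards and punishments. The trailing firm's problem here resembles that of a voter in Strulovici (2010), where collective experimentation creates winners and losers.

### Continuous-Time Allocation

We use the standard construction of strategies that follow the leader among several diffusions (Mandelbaum 1987, Kaspi and Mandelbaum 1998). We also use the continuous-time Gittins index theorem in the form given by Bank and Küchler (2007).

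## 3 Model

### 3.1 Information and Demand

There are $n\ge2$ firms and one user. At each time, each firm offers mass-market content $M$ or niche content $N$. Each firm has two niche types, and the user's preferred types are independent across firms. As in the CMNS duopoly, $N$ means the type that she is currently more likely to prefer. We call this probability the firm's *confidence*, $\lambda^j\in[1/2,1)$. The user shares each firm's belief.

Consumption gives the same expected flow to the user and to the firm she visits. This flow is $c$ for $M$ and

$$y(\lambda^j)=\alpha\lambda^j+(1-\alpha)(1-\lambda^j)$$

for $N$, where $1/2<c<\alpha<1$. Firms discount at $r_f>0$ and the user at $r_u>0$. We multiply each payoff by its discount rate, so a constant flow $c$ is worth $c$.

Firm $j$ is *explored* while the user consumes its niche content. After $u$ units of exploration, its confidence is

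$$\Lambda^j(u)=X^j(u)+K^j(u),\qquad dX^j=s\Lambda^j(1-\Lambda^j)\,d\beta^j,\qquad s=\frac{2\alpha-1}{\sqrt{\alpha(1-\alpha)}}.$$

Here $X^j(0)=\lambda_0^j$, the $\beta^j$ are independent Brownian motions, and $K^j(u)=(1/2-\min_{[0,u]}X^j)^+$. This is the CMNS belief process, with the reflection term $K^j$ recording the relabeling of types at $1/2$.

A *play* specifies offers and consumption without anticipating the future. If $T_j(t)$ is firm $j$'s exploration time up to $t$, then $\lambda^j_t=\Lambda^j(T_j(t))$.

The user's optimal stopping threshold, denoted $\widehat{\lambda_u}$ in CMNS, is

$$\theta=\frac{(c-1+\alpha)(\gamma_u-1)}{(2\alpha-1)(\gamma_u-1)+2(\alpha-c)},\qquad \gamma_u=\sqrt{1+8r_u/s^2}.$$

It lies below the myopic threshold $\lambda^*=(c-1+\alpha)/(2\alpha-1)$, so $y(\theta)<c$. **We assume $\theta>1/2$ throughout.**

The *demand rule* is equation (15) of CMNS, written for $n$ firms.

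- If some firm above $\theta$ offers $N$, or if no firm offers $M$, the user visits a most confident firm among those offering $N$.
- Otherwise, she divides her time equally among the firms offering $M$.

Ties between niche offers matter only when all confidences equal $1/2$, where the CMNS equilibrium never explores. We resolve these ties symmetrically by keeping the terms $K^j(T_j(t))$ equal.

### 3.2 Equilibrium

An algorithm maps a firm's information, which may include a public signal independent of tastes and feedback, into offers. As in CMNS, a deviating firm takes the demand rule as given.

A profile of algorithms is an *ex post equilibrium at $\lambda_0$* if two conditions hold. The demand rule is optimal for the user against the profile. And no firm gains from any deviation, even one that uses the past of all $n$ confidences.

A profile is *robust* if it is an ex post equilibrium from every vector of priors and every state of the public signal. This adapts the CMNS requirement that an algorithm work for all priors, whatever a firm believes about its rival. We consider only profiles that generate a play, including after a firm switches permanently to $M$.

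Our benchmark is a *monopoly* that owns all $n$ catalogs and chooses what the user consumes.

### 3.3 The Race

The *race* is the play in which all firms always offer $N$. Write $\bar\lambda_u$ for its state at time $u$ and $x_u=\max_j\bar\lambda^j_u$. Almost surely one firm, the *winner*, is eventually explored forever, and its confidence tends to one. Let $p_j(\lambda)$ be the probability that firm $j$ wins the race from $\lambda$.

**Lemma 1** *Consider any play that obeys the demand rule. Once at most one firm is above $\theta$, this remains true forever, and the play follows the race from the current state, with pauses during which $M$ is consumed. Moreover, from any starting state,*

$$E\int_0^\infty(1-x_u)\,du\le \frac{4n}{s^2}. \tag{2}$$

Let $Z=[1/2,\theta]^n$ be the set of states at which the user prefers $M$ to every niche offer. For $\lambda\in Z$, define

$$\pi(\lambda)=\prod_{i=1}^n\frac{1-\lambda^i}{1-\min_k\lambda^k}.$$

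This is the probability that all firms fall to the level of the least confident one.

Write $\lambda\wedge\theta$ for the vector with coordinates $\min(\lambda^j,\theta)$. Let $m_1\le\dots\le m_n$ be the coordinates of $\lambda_0\wedge\theta$, and set

$$\chi(\lambda_0)=\min\big\{2(1-\theta),\ \pi(m_1,\dots,m_{n-1},\theta)\big\}. \tag{3}$$

**Lemma 2**

1. *For $\lambda\in Z$, we have $p_j(\lambda)\ge\pi(\lambda)/n$, with equality for a least confident firm.*
2. *Along the race from $\lambda_0$, $\pi(\bar\lambda_u\wedge\theta)\ge\chi(\lambda_0)$ at all times.*
3. *For every $\chi'>\chi(\lambda_0)$, this race visits $\{\lambda\in Z:\pi(\lambda)\le\chi'\}$ with positive probability.*

Thus $\chi/n$ is the worst winning chance that a firm can face in $Z$. With two firms, or with equal priors, $\chi=2(1-\theta)$. The minimum of $\chi$ over all priors is $[2(1-\theta)]^{n-1}$, attained at $(1/2,\theta,\dots,\theta)$.

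The *competitive algorithm* of CMNS offers $N$ if and only if $\lambda^j>\theta$. We need their existence result for $n$ firms.

**Lemma 3** *For every $r_f$, the competitive algorithms form a robust equilibrium and maximize the user's payoff.*

## 4 Collusion on Exploration

Let the bell ring at an independent exponential time $B$ with rate $\kappa$. The *bell algorithm* offers $N$ before $B$ and follows the competitive algorithm from $B$ on.

Consider the least confident firm at a state $\lambda\in Z$. If it offers $M$ forever, learning stops. It has the whole market until the bell and an equal share afterward, which is worth

$$\frac{r_f\,c+\kappa\,c/n}{r_f+\kappa}.$$

This is close to $c/n$ when $\kappa$ is large relative to $r_f$. If $\kappa$ is also small relative to the speed of learning $s^2$, the race is almost always settled before the bell. Staying in the race is then worth about $\alpha\pi(\lambda)/n$. For patient firms, both requirements on $\kappa$ can be met.

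**Proposition 1** *Suppose $\alpha\chi(\lambda_0)>c$. Fix $0<\eta\le(\alpha\chi(\lambda_0)-c)/n$, and suppose*

$$\frac{4r_f}{\eta}\le\kappa\le\frac{\eta s^2}{64n}. \tag{4}$$

*Then the bell algorithms form an ex post equilibrium at $\lambda_0$. The race is optimal for the monopoly, and the equilibrium play coincides with it at all times with probability at least $1-16n\kappa/s^2$.*

Condition (4) can be met whenever $r_f\le\eta^2s^2/(256n)$. With $\kappa=4r_f/\eta$, the probability of any departure from the monopoly path is at most $64nr_f/(\eta s^2)$. If $\alpha[2(1-\theta)]^{n-1}>c$, a single $\eta$ serves all priors, and the equilibrium is robust.

The proof covers all deviations, including temporary pauses and a leader's yielding the user to a rival. It also shows that the user, who anticipates the bell, cannot improve on the demand rule.

**Corollary 1.1** *Under the conditions of Proposition 1, industry profit is at least $\alpha-20n\kappa/s^2$, and the user is strictly worse off than under the competitive algorithms. If all priors are at most $\theta$, her payoff is strictly below $c$, which is her payoff under myopic algorithms.*

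The welfare guarantee in CMNS's Corollary 5.4 therefore does not extend to algorithms with a public signal. Neither does their Corollary 5.3, under which the industry's return from forward-looking algorithms vanishes as $r_u\to\infty$.

**Corollary 1.2** *Suppose $c<2\alpha^2/(4\alpha-1)$, all priors are below $\lambda^*$, and either $n=2$ or the priors are equal. For all sufficiently small $r_f$, there is a bell rate at which the bell algorithms form an ex post equilibrium for every $r_u$ with $\theta>1/2$. Industry profit exceeds its myopic level by at least $\frac56(\alpha-c)$. As $r_u\to\infty$, the user's payoff tends to $y(\max_j\lambda_0^j)<c$.*

With uninformative priors this limit is $1/2$, the lowest flow that any offer provides.

## 5 The Limits of Collusion

### 5.1 Arbitrary Algorithms

Could more elaborate algorithms sustain the monopoly outcome when $\alpha\chi<c$? At a state in $Z$, a firm secures $c/n$ by offering $M$, whatever its rivals do. If its chance of winning is worth less, it must be compensated with demand for content whose engagement rate is below $\alpha$. The compensation reduces industry profit, however patient the firms are.

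**Proposition 2** *Allow the algorithms to depend in any way on histories, on observations of rivals, and on public signals.*

1. *If $\lambda_0\in Z$, industry profit in every Nash equilibrium among the firms, given the demand rule, is at most*
$$\alpha-\Big(1-\frac c\alpha\Big)\frac{c-\alpha\pi(\lambda_0)}{n}.$$
2. *If $\alpha\chi(\lambda_0)<c$, there is $\delta>0$, independent of $r_f$ and of the algorithms, such that industry profit in every ex post equilibrium at $\lambda_0$ is at most $\alpha-\delta$.*

By (2), the monopoly earns at least $\alpha-4nr_f/s^2$. Hence ex post equilibria can approach monopoly profit as $r_f\to0$ if $\alpha\chi>c$, and cannot if $\alpha\chi<c$.

The dependence on priors matters for market structure. With equal priors, the threshold is (1) for any number of firms, although (4) asks for more patience as $n$ grows. If one firm knows nothing about the user and the others start at or above $\theta$, then $\chi$ falls geometrically in $n$. The uninformed firm needs every rival to fail, so it is the one that stops the race.

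### 5.2 Uniqueness

We now ask when public signals create no new robust equilibrium at all. Let the signal be a Markov process $\xi_t$, whose state may include the date and its own history. A *public cutoff algorithm* offers $N$ if and only if $\lambda_t^j>\theta^j(\xi_t)$. We require the paths of $\theta^j(\xi_t)$ to be right-continuous step functions, with finitely many jumps in bounded intervals.

Cutoffs may differ across firms, and a cutoff below $1/2$ means offering $N$ at every belief. This class contains the bell algorithm and the myopic, monopoly, and competitive algorithms of CMNS.

**Proposition 3** *If*

$$\alpha\,[2(1-\theta)]^{n-1}\le c, \tag{5}$$

*then for every $r_f$ and every public signal, the only robust equilibrium in public cutoff algorithms has all cutoffs equal to $\theta$. If (5) fails, then for all sufficiently small $r_f$, bell algorithms form another robust equilibrium in this class.*

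The smallest number of firms that guarantees uniqueness in this sense is therefore

$$n^*=1+\left\lceil\frac{\ln(\alpha/c)}{-\ln[2(1-\theta)]}\right\rceil .$$

It tends to infinity as $\theta\downarrow1/2$. Table 1 evaluates it at the values of $\alpha$ and $c$ used in the CMNS simulations.

**Table 1: Firms Needed for Uniqueness at Every $r_f$ ($\alpha=0.75$, $c=0.6$)**

| $r_u$ | 0.9 | 1 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| $\theta$ | 0.503 | 0.513 | 0.569 | 0.594 | 0.643 |
| $n^*$ | 41 | 10 | 3 | 3 | 2 |

## 6 Conclusion

In the CMNS model, competition protects the user because some firm is willing to offer the safe content that she wants. Patient firms may all prefer to gamble on learning her tastes. We have found the threshold at which the worst-placed firm refuses this gamble. On one side, a single irrelevant public event supports nearly the monopoly outcome. On the other, no ex post equilibrium approaches the profit of a patient monopoly.

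The collusive algorithms use no information about competitors, so an audit that searches for retaliation or data sharing would find neither. Among equally informed firms, adding competitors does not change the threshold.

Several questions remain. We assume a common $\alpha$ and symmetric tie-breaking. Following CMNS, we hold the demand rule fixed under deviations and exclude recommendations of the less likely niche type. Part 2 of Proposition 2 does not cover equilibria that rely on firms' ignorance of each other's beliefs, or the boundary $\alpha\chi=c$. The patience required in (4) is sufficient, and we have not optimized it.

## Appendix

### Preliminaries

Write $r=r_f$. Discounted terms at an infinite stopping time are zero.

We use two standard properties of non-anticipating allocations (Mandelbaum 1987, Kaspi and Mandelbaum 1998). The processes $X^j(T_j(t))$ are orthogonal continuous martingales. At a stopping time, the unused parts of the paths $\Lambda^j$ are conditionally independent diffusions started at the current confidences.

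**Hitting times.** Let $\mathcal A f=\frac12s^2x^2(1-x)^2f''$. For $\rho\ge0$, the function

$$\varphi_\rho(x)=(1-x)\Big(\frac{1-x}{x}\Big)^{(\gamma-1)/2},\qquad\gamma=\sqrt{1+8\rho/s^2},$$

is bounded on $[1/2,1)$, vanishes at $1$, and solves $\mathcal A\varphi_\rho=\rho\varphi_\rho$. So the time $\tau$ that $\Lambda$ takes to fall from $x$ to $a\in[1/2,x]$ satisfies

$$Ee^{-\rho\tau}=\frac{\varphi_\rho(x)}{\varphi_\rho(a)},\qquad P(\tau<\infty)=\frac{1-x}{1-a}. \tag{A1}$$

Let $q(x)=\min\{1,(1-x)/(1-\theta)\}$ be the probability of ever being at or below $\theta$. Since $\alpha-y(x)=(2\alpha-1)(1-x)$ and $y(\theta)<c$,

$$(\alpha-c)\,q(x)\le\alpha-y(x)\le q(x). \tag{A2}$$

If all rivals of firm $j$ are at or below $\theta$, then $j$ wins whenever its path stays above $\theta$. In that case,

$$1-p_j(\lambda)\le q(\lambda^j). \tag{A3}$$

**Freezing.** Suppose that between two stopping times, firm $i$ is explored only while above $\theta$. Then its confidence stays constant once it is at or below $\theta$. This is immediate below $\theta$. From $\theta$, the confidence is a bounded martingale that cannot fall below its starting value, and is therefore constant. By the demand rule, this observation applies whenever some firm offers $M$ or some other firm is above $\theta$.

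**Index theorem.** The Gittins index of a bounded flow $f$ at discount rate $\rho$ is

$$\Gamma_f(x)=\sup_{\tau>0}\frac{E_x\int_0^\tau e^{-\rho u}f(\Lambda(u))\,du}{E_x\int_0^\tau e^{-\rho u}\,du}.$$

An allocation of time among independent arms is optimal if, at almost every time, it uses only arms of maximal current index, and every arm not used exclusively has its index at its lowest value to date (Bank and Küchler 2007). If $f$ is nondecreasing, so is $\Gamma_f$, as one sees by coupling two paths so that they stay ordered.

### Proof of Lemma 1

**Step 1: Speed of learning.** The function $k(x)=\sqrt{x(1-x)}$ satisfies $\mathcal Ak=-s^2k/8$, $k'(1/2)=0$, and $1-x\le k(x)\le1/2$. Hence

$$E[1-\Lambda^j(u)]\le\tfrac12e^{-s^2u/8}. \tag{A4}$$

In particular, the bounded submartingale $\Lambda^j$ tends to one.

**Step 2: Construction of the race.** For a real level $z$, put

$$\tau_j(z)=\inf\{u:X^j(u)\le z\},\qquad\tau_j^+(z)=\inf\{u:X^j(u)<z\}.$$

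For fixed $z$, these times agree almost surely. Each path has countably many levels at which they differ. By independence, almost surely no two firms share such a level. Also,

$$\tau_j(z)=\sup_{z'>z}\tau_j^+(z'),\qquad \tau_j^+(z)=\inf_{z'<z}\tau_j(z').$$

As $z$ decreases, the finite points of the boxes $\prod_j[\tau_j(z),\tau_j^+(z)]$ therefore trace a continuous increasing curve, and each box has at most one nondegenerate side. Let $R(u)$ be the point of this curve whose coordinates sum to $u$. This is the usual non-anticipating allocation that follows the leader among the $X^j$.

In the box of level $z$, all reflection terms equal $(1/2-z)^+$. With $m=\max(z,1/2)$, each firm $i$ has confidence $\min(\lambda_0^i,m)$, its lowest so far. The only possible exception is one firm with $\lambda_0^i\ge m$, which may be above $m$ and is then being explored. So $R$ obeys the demand rule when all firms offer $N$. Ties for the lead take zero time, by the occupation formula for $X^i(R_i)-X^j(R_j)$.

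Each martingale $X^j$ is bounded above, so it converges and has a finite infimum. The firm with the largest infimum is the winner. Since the explored firm always has confidence $x_u$,

$$\int_0^\infty(1-x_u)\,du\le\sum_j\int_0^\infty(1-\Lambda^j(u))\,du,$$

and (A4) gives (2).

**Step 3: A comparison.** In any play obeying the demand rule, let $U(t)=\sum_iT_i(t)$. We claim that if firm $j$ is explored only when no firm is more confident, then

$$T_j(t)\le R_j(U(t)). \tag{A5}$$

The reflection terms are equal, so $j$ is explored only when $X^j$ is maximal. Therefore $T_j(t)>\tau_j^+(z)$ implies $T_i(t)\ge\tau_i^+(z)$ for all $i$.

Suppose that $R=R(U(t))$ lies in the box of level $z$ and $T_j(t)>R_j$. Applying the implication at all $z'>z$ gives $T_i(t)\ge\tau_i(z)$ for all $i$. If $R_j<\tau_j^+(z)$, the other sides of the box are degenerate, so $R_i=\tau_i(z)$ for $i\ne j$. If $R_j=\tau_j^+(z)$, the implication at $z$ gives $T_i(t)\ge\tau_i^+(z)$. In both cases $T_i(t)\ge R_i$ for all $i$, strictly for $j$. This contradicts $\sum_i R_i=U(t)$.

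If the hypothesis of (A5) holds for all firms, then $T(t)=R(U(t))$. In particular the race is unique, and hence Markov.

**Step 4: At most one firm above $\theta$.** For $i\ne j$, Tanaka's formula writes $(\lambda^i_t-\theta)^+(\lambda^j_t-\theta)^+$ as a martingale plus

$$\tfrac12\int(\lambda^j-\theta)^+dL^i+\tfrac12\int(\lambda^i-\theta)^+dL^j,$$

where $L^i$ is the local time of $\lambda^i$ at $\theta$. While $\lambda^j>\theta$, firm $i$ freezes on reaching $\theta$, so $L^i$ does not grow. Both integrals therefore vanish. The product is a nonnegative martingale and stays at zero once it is there.

Finally, suppose that at most one firm is above $\theta$. An explored firm is either that firm, or is at or below $\theta$, in which case all firms offer $N$. Either way it is a most confident firm, and Step 3 applies. ∎

### Proof of Lemma 2

For part 1, by (A1), all paths reach $\min_k\lambda^k$ with probability $\pi(\lambda)$. On this event the race reaches an $n$-way tie, from which each firm wins with probability $1/n$. Off this event, a least confident firm loses.

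For part 2, Step 2 above shows that, up to relabeling,

$$\bar\lambda_u\wedge\theta=(m_1\wedge m,\dots,m_{n-1}\wedge m,\ x),\qquad \tfrac12\le m\le m_n,\quad m\le x\le\theta.$$

If $m\le m_1$, then $\pi=(1-x)/(1-m)\ge2(1-\theta)$. If $m>m_1$, the smallest coordinate is $m_1$ and $\pi$ decreases in the others. Then $\pi\ge\pi(m_1,\dots,m_{n-1},\theta)$.

For part 3, the race reaches $(1/2,\dots,1/2)$ with positive probability. Some firm later reaches $\theta$ with all others at $1/2$, and there $\pi=2(1-\theta)$. This attains the first term in (3), which equals the second if $m_n=1/2$.

The race also reaches $\lambda_0\wedge\theta$ with positive probability. If $m_n=\theta$, this attains the second term. If $1/2<m_n<\theta$, take a small $\varepsilon>0$. With positive probability, the path starting from $m_n$ reaches $\theta$ before $m_n-\varepsilon$. On that event, the race has $m\ge m_n-\varepsilon$ when a firm first reaches $\theta$. The value of $\pi$ there tends to the second term as $\varepsilon\to0$. ∎

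### Proof of Lemma 3

**Firms.** The competitive play is the race stopped at $\zeta=\sum_j\tau_j(\theta)$, its first entry into $Z$, followed by $M$ forever.

Let firm 1 deviate. It can be explored only when it is above $\theta$ and most confident. By freezing and (A5),

$$T_1(t)\le\min\{R_1(t),\tau_1(\theta)\}=R_1(t\wedge\zeta).$$

The user consumes $M$ only after all rivals are at or below $\theta$, and firm 1 then receives at most a share $1/n$. So the integral of its flow up to $t$ is at most $\Phi_t(T_1(t))$, where

$$\Phi_t(a)=\int_0^ay(\Lambda^1(u))\,du+\frac cn\Big(t-a-\sum_{i\ne1}\tau_i(\theta)\Big)^+.$$

Since $y\ge1/2>c/n$, the function $\Phi_t$ is increasing. The competitive play attains $\Phi_t(R_1(t\wedge\zeta))$ for every $t$. It maximizes the cumulative flow at every date, and hence the discounted payoff.

**The user.** Define

$$\ell(x)=(c-y(x))\mathbb 1\{x\le\theta\},\qquad \tilde y=y+\ell\ge y.$$

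Consider a relaxed problem in which $M$ and all $n$ niche arms are always available, and niche content pays $\tilde y$. Let $V=c$ on $[1/2,\theta]$ and

$$V(x)=y(x)+(c-y(\theta))\frac{\varphi_{r_u}(x)}{\varphi_{r_u}(\theta)}\qquad\text{for }x>\theta.$$

The formula for $\theta$ is the smooth-pasting condition $V'(\theta)=0$. Thus $V$ is $C^1$ and convex, $V\ge c$, $V'(1/2)=0$, and $r_uV-\mathcal AV=r_u\tilde y$ away from $\theta$. For every stopping time $\tau$, Itô's formula gives

$$E_x\int_0^\tau r_ue^{-r_uu}\big(\tilde y(\Lambda(u))-c\big)\,du=V(x)-c-E_x\big[e^{-r_u\tau}(V(\Lambda(\tau))-c)\big].$$

It follows that $\Gamma_{\tilde y}\ge c$ everywhere, with equality on $[1/2,\theta]$. Against an outside flow above $c$, it is therefore optimal to stop on entering $[1/2,\theta]$, under both $\tilde y$ and $y$. The two flows agree until then, so $\Gamma_{\tilde y}=\max(\Gamma_y,c)$, which is nondecreasing. The index theorem now gives:

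> **(★)** Any play that follows the race, pausing only at states in $Z$, is optimal in the relaxed problem.

The competitive play is such a play, and $\tilde y=y$ almost always while it explores. It therefore attains the relaxed optimum with the true flows, and is optimal for the user. ∎

### Proof of Proposition 1

Put $\rho=r+\kappa$ and $\chi=\chi(\lambda_0)$. Since $c/\alpha<\chi\le2(1-\theta)<1$, the hypotheses imply

$$1-\theta>\frac14,\qquad 2\eta<\alpha-c,\qquad \frac{16n\rho}{s^2}\le\frac\eta2. \tag{A6}$$

**Step 1: User behavior.** Write the user's payoff as her payoff with flows $\tilde y$, minus the discounted losses $\ell$. By (★), the demand rule maximizes the first term.

After the bell no loss can occur, because no firm at or below $\theta$ offers $N$. Before the bell she must allocate her time among the $n$ niche arms. Minimizing the second term is thus a bandit problem with discount rate $r_u+\kappa$ and the nondecreasing flow $-\ell$. By the index theorem, the race solves it. The demand rule optimizes both terms at once.

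**Step 2: Value functions.** Let $v(\lambda)$ be firm 1's competitive payoff, and $W(\lambda)$ its payoff under the bell algorithms before the bell. Let $g(\lambda)$ be its flow in the race, equal to $y(\lambda^1)$ when it leads and zero otherwise. Then

$$W(\lambda)=E_\lambda\int_0^\infty e^{-\rho u}(rg+\kappa v)(\bar\lambda_u)\,du. \tag{A7}$$

The two plays agree until $\zeta$, when the state is $\lambda\wedge\theta$. They differ afterward only if $B>\zeta$. By (A1),

$$W(\lambda)-v(\lambda)=\Big(W(\lambda\wedge\theta)-\frac cn\Big)\Psi(\lambda),\qquad\Psi(\lambda)=\prod_i\frac{\varphi_\rho(\max(\lambda^i,\theta))}{\varphi_\rho(\theta)}. \tag{A8}$$

Suppose all rivals are at or below $\theta$. Then $v=c/n$ if $\lambda^1\le\theta$, and otherwise

$$v=y(\lambda^1)-\Big(y(\theta)-\frac cn\Big)\frac{\varphi_r(\lambda^1)}{\varphi_r(\theta)}.$$

The last ratio is at most $q(\lambda^1)$. In both cases,

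$$v(\lambda)\ge\alpha-\Big(\alpha-\frac cn\Big)q(\lambda^1)\ge\alpha-q(\lambda^1). \tag{A9}$$

**Step 3: Pausing does not pay.** We show that if all rivals are at or below $\theta$ and $\pi(\lambda\wedge\theta)\ge\chi$, then

$$\rho W(\lambda)\ge rc+\kappa v(\lambda). \tag{A10}$$

Run the race from $\mu=\lambda\wedge\theta$. At most one firm is ever above $\theta$, and at almost every time,

$$\frac{(rg+\kappa v)(\bar\lambda_u)}{\rho}\ge\alpha p_1(\bar\lambda_u)-q(x_u).$$

When firm 1 leads, this follows from (A2) and (A9). When another firm leads, the right side is nonpositive by (A3).

The process $p_1(\bar\lambda_u)$ is a martingale, and $q(x)\le4(1-x)$. Using (A7), (2), Lemma 2, and (A6),

$$W(\mu)\ge\alpha p_1(\mu)-\frac{16n\rho}{s^2}\ge\frac{\alpha\chi}{n}-\frac\eta2\ge\frac cn+\frac\eta2.$$

So (A8) and (4) give $\kappa(W-v)\ge2r\Psi$ at $\lambda$.

Inequality (A10) is equivalent to $\kappa(W-v)\ge r(c-W)$. Write $q=q(\lambda^1)$. By (A9),

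$$c-W\le c-v\le q-(\alpha-c).$$

If $q\le\alpha-c$, we are done. Otherwise $q>2\eta$, and it suffices to show $\Psi\ge q/2$. If $\lambda^1\le\theta$, then $\Psi=1$. If $\lambda^1>\theta$, then $q\theta/\lambda^1\in(\eta,1)$ and $(\gamma-1)/2\le2\rho/s^2\le\eta$. Hence

$$\Psi=q\Big(\frac{q\theta}{\lambda^1}\Big)^{(\gamma-1)/2}\ge q\,\eta^\eta\ge q\,e^{-1/e}>\frac q2.$$

This proves (A10).

**Step 4: Deviations when all rivals start at or below $\theta$.** Start before the bell at such a state $\lambda$, with $\lambda\wedge\theta=\lambda_0\wedge\theta$. By Lemma 1, any deviation by firm 1 produces the race with pauses. Let $\bar\lambda_{U(t)}$ be the state at time $t$ if the bell has not yet rung.

During a pause, firm 1 alone offers $M$, all rivals are at or below $\theta$, and its flow is $c$. After the bell it obtains at most $v$, by Lemma 3. Its payoff is therefore at most

$$E\int_0^\infty e^{-\rho t}\big[(rg+\kappa v)\,dU+(rc+\kappa v)(dt-dU)\big], \tag{A11}$$

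with all functions evaluated at $\bar\lambda_{U(t)}$.

By (A7) and the Markov property,

$$W(\bar\lambda_u)+\int_0^u(rg+\kappa v-\rho W)(\bar\lambda_{u'})\,du'$$

is a martingale. Apply optional sampling at the bounded stopping times $U(t)$, and integrate by parts against $e^{-\rho t}$. This shows that (A11) equals

$$W(\lambda)-E\int_0^\infty e^{-\rho t}(\rho W-rc-\kappa v)(dt-dU).$$

By Lemma 2, (A10) holds at every pause. So the deviation earns at most $W(\lambda)$.

**Step 5: General priors.** Take any deviation, and let $\tau$ be the first time all rivals are at or below $\theta$. Before $\tau$, some rival above $\theta$ offers $N$, whether or not the bell has rung. The user always explores a firm above $\theta$, exactly as she would against competitive rivals.

Firms at or below $\theta$ are frozen, so $\lambda_\tau\wedge\theta=\lambda_0\wedge\theta$. The exploration rates sum to one and $\mathcal A\varphi_\rho=\rho\varphi_\rho$, so $e^{-rt}\mathbb 1\{t<B\}\Psi(\lambda_t)$ is a bounded martingale up to $\tau$.

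Let $G$ be the deviator's discounted flow before $\tau$. By Step 4, Lemma 3, and (A8), its payoff is at most

$$E\big[G+e^{-r\tau}v(\lambda_\tau)\big]+\Big(W(\lambda_0\wedge\theta)-\frac cn\Big)E\big[e^{-r\tau}\mathbb 1\{\tau<B\}\Psi(\lambda_\tau)\big].$$

The first term is the payoff of a feasible deviation against competitive rivals, so it is at most $v(\lambda_0)$. The last expectation equals $\Psi(\lambda_0)$. By (A8), the total is at most $W(\lambda_0)$. The same argument applies to every firm.

**Step 6: Comparison with monopoly.** By (A4), using one niche arm forever is worth at least $\alpha-4r/s^2$ from any confidence. This exceeds $c$ by (A6). So every niche index exceeds $c$, and the index theorem shows that the race is optimal for the monopoly.

The equilibrium play leaves the race only if the race is in $Z$ at some time $u\ge B$. This requires the leader at time $B$ to be at or below $\theta$ then or later. The probability is at most

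$$E\,q(x_B)\le4\kappa\,E\int_0^\infty(1-x_u)\,du\le\frac{16n\kappa}{s^2}.\qquad∎$$

### Proof of Corollaries 1.1 and 1.2

By (2), the race earns at least $\alpha-4nr/s^2$. Flows lie in $[0,1]$ and $r\le\kappa$, so Proposition 1 gives the profit bound $\alpha-20n\kappa/s^2$.

By (★), the user's loss relative to the competitive play is exactly

$$r_u\,E\int_0^\infty e^{-(r_u+\kappa)u}\,\ell(x_u)\,du.$$

It is positive because the race spends time with $x_u<\theta$ with positive probability. If all priors are at most $\theta$, both competitive and myopic algorithms offer $M$ forever and give her $c$. This proves Corollary 1.1.

For Corollary 1.2, the condition on $c$ says that

$$\eta=\frac{2\alpha(1-\lambda^*)-c}{n}>0.$$

Since $\chi=2(1-\theta)>2(1-\lambda^*)$, this $\eta$ is admissible for every $r_u$. Take $r\le\eta^2s^2/(256n)$ and $\kappa=4r/\eta$. Then

$$\frac{20n\kappa}{s^2}\le\frac{5\eta}{16}<\frac{\alpha-c}{6},$$

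while myopic algorithms earn the industry $c$. Before the bell, the play does not depend on $r_u$ and has the continuous flow $y(x_t)$. So the user's payoff tends to $y(x_0)$ as $r_u\to\infty$. ∎

### Proof of Proposition 2

Let $\Pi_j$ be firm $j$'s payoff and $\Pi=\sum_j\Pi_j$. Let $a_t\ge0$ be $\alpha$ minus the industry flow, so that

$$\alpha-\Pi=E\int_0^\infty re^{-rt}a_t\,dt.$$

**Part 1.** Start at $\mu\in Z$. By Lemma 1, the play is the race with pauses, so $p_j(\lambda_t)$ is a martingale. We claim that firm $j$'s flow is at most

$$\alpha p_j(\lambda_t)+\frac{\alpha}{\alpha-c}\,a_t.$$

If $M$ is consumed, the second term equals $\alpha$. If a rival is explored, the flow is zero. If $j$ is explored, its rivals are at or below $\theta$. Its flow is then at most $\alpha\le\alpha p_j+\alpha q(\lambda^j_t)$ by (A3), and $(\alpha-c)q(\lambda^j_t)\le a_t$ by (A2). Integrating the claim gives

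$$\Pi_j\le\alpha p_j(\mu)+\frac{\alpha}{\alpha-c}(\alpha-\Pi). \tag{A12}$$

A firm that offers $M$ forever from $\mu$ freezes every confidence and earns at least $c/n$. So $\Pi_j\ge c/n$ in any Nash equilibrium. Apply (A12) to a least confident firm, for which $p_j(\mu)=\pi(\mu)/n$.

**Part 2.** Choose $\chi'\in(\chi(\lambda_0),c/\alpha)$, and define

$$D=\{\mu\in Z:\pi(\mu)\le\chi'\},\qquad b=\Big(1-\frac c\alpha\Big)\frac{c-\alpha\chi'}{n}\in(0,\alpha-c).$$

Let $\tau$ be the first time that the play enters $D$. At $\tau$, designate one least confident firm by a fixed rule. In an ex post equilibrium, no firm gains by switching to $M$ forever when it is designated. Apply (A12) conditionally at $\tau$ and sum over firms. This gives

$$E\int_\tau^\infty re^{-rt}a_t\,dt\ge b\,Ee^{-r\tau}. \tag{A13}$$

Let $h(\lambda)$ be the probability that the race from $\lambda$ visits $D$. Then $h(\lambda_0)>0$ by Lemma 2, and

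$$h(\lambda)=h(\lambda\wedge\theta)\prod_iq(\lambda^i).$$

The process $h(\lambda_{t\wedge\tau})$ is a martingale under any play obeying the demand rule. Before the first entry into $Z$, firms at or below $\theta$ are frozen, so it is a constant times a product of orthogonal martingales. After that entry, the play is the race with pauses.

Since $h(\lambda)\le q(\lambda^j)\le1$ for every $j$, (A2) gives $a_t\ge(\alpha-c)h(\lambda_t)\ge b\,h(\lambda_t)$. Combining this with (A13) and $h=1$ on $D$,

$$\alpha-\Pi\ge b\,E\int_0^\infty re^{-rt}h(\lambda_{t\wedge\tau})\,dt=b\,h(\lambda_0).$$

The number $\delta=b\,h(\lambda_0)$ depends neither on $r$ nor on the algorithms. ∎

### Proof of Proposition 3

If (5) fails, apply Proposition 1 with $\eta=(\alpha[2(1-\theta)]^{n-1}-c)/n$, and Lemma 3 after the bell.

Now suppose (5) holds. Lemma 3 gives existence. For uniqueness, consider any robust equilibrium in public cutoff algorithms. From a given initial public state, let $S\in(0,\infty]$ be the first time that a cutoff changes.

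**Step 1: In each public state, either all cutoffs are below $1/2$ or all are at least $\theta$.**

Suppose not. Then some cutoff is below $\theta$ and some cutoff is at least $1/2$. Every cutoff has at least one of these properties and $n\ge2$, so we can choose distinct firms $i$ and $j$ with $\theta^i<\theta$ and $\theta^j\ge1/2$.

Start firm $i$ at $\theta$ and all others at $1/2$. Firm $j$ offers $M$, so the state is frozen until $S$. Firm $i$ offers $N$ and earns nothing. By offering $M$ until $S$, it earns a flow of at least $c/n$ and leaves the continuation unchanged. This is a profitable deviation.

Call a public state *open* if all cutoffs are below $1/2$, and *closed* otherwise.

**Step 2: In a closed state, every cutoff equals $\theta$.**

Suppose $\theta^1>\theta$. Start firm 1 strictly between $\theta$ and $\min(\theta^1,1)$, and its rivals at $1/2$. The prescribed play has $T_1(t)=0$ until $S$.

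Let $u_0=\min(S,\tau_1(\theta))>0$. Consider the deviation whose exploration time is

$$\max\{T_1(t),\ \min(t,u_0)\}.$$

The firm offers $N$ until $u_0$. It then offers $M$ until the prescribed play would have used $u_0$ units of exploration, and follows that play thereafter. This is non-anticipating, since the firm has already seen the part of $\Lambda^1$ needed to simulate the prescribed play. Until the two plays merge, no rival is explored in either.

During this period, firm 1 earns a baseline flow $b_t$ whenever it is not explored. The baseline is $c$ in open states and $c/n$ in closed states. Under the deviation, each instant $u<u_0$ of exploration adds

$$re^{-ru}\big(y(\Lambda^1(u))-c/n\big)\,du>0$$

to the baseline payoff. Under the prescribed play, the same instant occurs at a time $t\ge S+u$ or never. It adds $re^{-rt}(y(\Lambda^1(u))-b_t)\,du$ or nothing, which is strictly less. The deviation is profitable.

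**Step 3: No state is open.**

Suppose one is, and start there at $(1/2,\theta,\dots,\theta)$. Firm 1 can secure $c/n$ by offering $M$ forever. We show that its prescribed payoff is smaller.

Let $\tau>0$ be the first time all confidences equal $1/2$. Up to $\tau$,

$$H_t=\prod_{i\ne1}\frac{1-\lambda_t^i}{1-\theta}$$

is a positive bounded martingale with $H_0=1$.

Before $\tau$, firm 1 is not explored. Its flow is $c/n$ when the public state is closed and $\lambda_t\in Z$, in which case $H_t\ge1$. Otherwise its flow is zero. So its flow is at most $(c/n)H_t$, with strict inequality before $\min(S,\tau)$.

By Steps 1 and 2, all firms use the same rule. From $\tau$ on, the play is the race with pauses determined by the public signal and the highest confidence. By symmetry, firm 1's continuation payoff is at most $\alpha/n$. By (5),

$$\frac\alpha n\le\frac cn\,[2(1-\theta)]^{-(n-1)}=\frac cn\,H_\tau.$$

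Therefore

$$\Pi_1<\frac cn\,E\int_0^\infty re^{-rt}H_{t\wedge\tau}\,dt=\frac cn,$$

a contradiction. Every public state is closed, and by Step 2 every cutoff equals $\theta$. ∎
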